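# A short proof of the lazy convergence theorem for general Markov search

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of Tarłowski's theorem on lazy convergence. The theorem concerns globally convergent methods which draw a candidate and then accept or reject it, applied to a function whose small sublevel sets shrink to a compact set of minimizers. Suppose that the rules for drawing candidates lie in a compact family, satisfy a continuity condition, and have probability zero of proposing a minimizer from a minimizer. Then the probability of improving the current state tends to zero. We obtain both cases of the theorem, under the original assumptions, from one application of the portmanteau inequality to the sets of noise values that produce an improvement.

**Keywords** Global optimization · Markov search · Lazy convergence · Simulated annealing · Weak convergence

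**Mathematics Subject Classification** Primary 60J05; Secondary 60B10 · 90C26

## 1 Introduction

Consider a Borel function $f\colon A\to[0,\infty)$ on a separable metric space, with a nonempty compact set of minimizers $A^\star=f^{-1}(0)$. Simulated annealing and monotone random search look for $A^\star$ in the same way: from the state $X_t$ they draw a candidate, and either move to it or stay at $X_t$. Tarłowski [5] calls a globally convergent method *lazy* if

$$P\big(f(X_{t+1})<f(X_t)\big)\to0 .$$

His main result [5, Theorem 5] assumes that the small sublevel sets of $f$ form a basis of neighbourhoods of $A^\star$, and gives two sufficient conditions for laziness. The first is stated for the distributions of the candidates, and the second for the maps and the noise which generate them. Each asks for compactness, for a form of continuity, and for probability zero of proposing a point of $A^\star$ from a point of $A^\star$.

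There are several related results on slow convergence. Tikhomirov [7] gives lower bounds on the number of evaluations needed by symmetric Markov search. Chen and He [1] show that the average convergence rate tends to zero for convergent elitist algorithms with landscape-invariant generators and finitely many optima. Asymptotic convergence rates of random search are studied further in [6]. The only earlier proof of the full theorem known to us is the original one. Its core, [5, Proposition 5], bounds the probability of proposing a point near $A^\star$ by maximizing semicontinuous functions on two scales of neighbourhoods and taking an iterated limit. The second condition is reduced to the first by a continuity theorem for the induced kernels, quoted from Ombach and Tarłowski [3].

The present proof needs neither of these results. We look at the noise values which produce an improvement. As the state approaches $A^\star$, such values can accumulate only where the candidate map is discontinuous or proposes a minimizer, and by assumption this is a null set. This settles the second condition directly. The first condition is handled by the same argument, with the candidate itself playing the role of the noise.

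The tools are classical. Passing to closures of tail unions is the device used to prove the extended continuous mapping theorem, see [8, Theorem 18.11], although that theorem is not invoked here. Compactness and the portmanteau inequality already appear in [5]. Condition $(\diamond)$ below and the final integration step are taken from that paper, and we include the proof of that step.

Section 2 fixes the setting and the definitions. Section 3 contains the proof, followed by an example which shows that compactness of $A^\star$ cannot be omitted.

## 2 Assumptions and lazy convergence

This section recalls the standing assumptions of [5] and states the two facts about weak convergence that we use.

### 2.1 Assumptions and notation

Let $(A,d)$ and $B$ be separable metric spaces. In [5] the set $A$ lies in a Euclidean space or is a torus, but this will not be needed. For a Borel function $f\colon A\to[0,\infty)$ write

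$$A^\star=\{x: f(x)=0\},\qquad A_\delta=\{x: f(x)<\delta\},\qquad A^\star(\varepsilon)=\{x: d(x,A^\star)<\varepsilon\}.$$

As in [5, Sects. 2.1 and 3.2], the set $A^\star$ is nonempty and compact, and:

(A1) for every $\varepsilon>0$ there is $\delta>0$ with $A_\delta\subset A^\star(\varepsilon)$;

(A2) for every $\delta>0$ there is $\varepsilon>0$ with $A^\star(\varepsilon)\subset A_\delta$.

By (A1), $f(z_n)\to0$ implies $d(z_n,A^\star)\to0$. Since $A^\star$ is compact,

$$f(z_n)\to0\ \Longrightarrow\ \text{a subsequence of }z_n\text{ converges to a point of }A^\star. \tag{2.1}$$

For a separable metric space $S$, let $\mathcal M^1(S)$ be the space of Borel probability measures on $S$ with the weak topology. This space is metrizable, and $\mu_n\to\mu$ implies the portmanteau inequality

$$\limsup_{n\to\infty}\mu_n(F)\le\mu(F)\quad\text{for every closed }F\subset S. \tag{2.2}$$

For these facts see [4, Ch. II, Theorems 6.1 and 6.2], and also [2, Ch. 11].

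Let $\mathcal M(A\times B,A)$ be the space of Borel maps $A\times B\to A$ with the topology of uniform convergence. The product

$$\mathcal U=\mathcal M(A\times B,A)\times\mathcal M^1(B)$$

is metrizable, since both factors are.

### 2.2 Lazy convergence

A sequence $X_t$ of $A$-valued random variables is *globally convergent* if $f(X_t)\to0$ in probability. By (A1) and (A2), this is equivalent to $d(X_t,A^\star)\to0$ in probability. We make no other use of (A2).

**Definition 1** ([5]) A globally convergent sequence $X_t$ *converges lazily towards* $A^\star$ if $P(f(X_{t+1})<f(X_t))\to0$ as $t\to\infty$.

## 3 Inhomogeneous Markov search

### 3.1 General case

We study the scheme (4.13) of [5]:

$$X_{t+1}=\begin{cases}Q_t(X_t,Y_t^1)&\text{if }Y_t^2\le p_t(X_t,Y_t^1),\\ X_t&\text{otherwise.}\end{cases} \tag{3.1}$$

Here $Q_t\colon A\times B\to A$ and $p_t\colon A\times B\to[0,1]$ are Borel. The pairs $(Y_t^1,Y_t^2)$ take values in $B\times[0,1]$, and these pairs together with $X_0$ are independent. In particular, $Y_t^1$ is independent of $X_t$.

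Let $\nu_t$ be the law of $Y_t^1$, and let $K_t(x,\cdot)$ be the law of the candidate $Q_t(x,Y_t^1)$. The probability that this candidate is better than $x$ is

$$r_t(x)=\nu_t\{y\in B: f(Q_t(x,y))<f(x)\}=K_t\big(x,\{z\in A: f(z)<f(x)\}\big). \tag{3.2}$$

The following proposition applies to both expressions in (3.2).

**Proposition 1** *Let $S$ be a separable metric space. Assume that $x_n\to a$ in $A$, that $f(x_n)\to0$, that $\mu_n\to\mu$ in $\mathcal M^1(S)$, and that Borel maps $H_n\colon A\times S\to A$ converge uniformly to $H$. Suppose that, for $\mu$-almost every $y$, the map $H$ is continuous at $(a,y)$ and $H(a,y)\notin A^\star$. Then the sets*

$$E_n=\{y\in S: f(H_n(x_n,y))<f(x_n)\}$$

*satisfy $\mu_n(E_n)\to0$.*

*Proof* The closed sets $F_N=\overline{\bigcup_{n\ge N}E_n}$ decrease to a set $F$. By (2.2),

$$\limsup_{n\to\infty}\mu_n(E_n)\le\limsup_{n\to\infty}\mu_n(F_N)\le\mu(F_N)\xrightarrow{N\to\infty}\mu(F).$$

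Let $y\in F$ be such that $H$ is continuous at $(a,y)$. By the definition of $F$, there are $n_k\to\infty$ and $y_k\in E_{n_k}$ with $y_k\to y$. Uniform convergence and continuity at $(a,y)$ give

$$z_k:=H_{n_k}(x_{n_k},y_k)\to H(a,y).$$

Since $f(z_k)<f(x_{n_k})\to0$, (2.1) shows that $H(a,y)\in A^\star$. Thus $F$ lies in the null set excluded in the hypothesis, and $\mu(F)=0$. □

### 3.2 The main result

The last assertion of the next theorem is [5, Theorem 5].

**Theorem 1** *Under the assumptions of Sect. 2.1, let $X_t$ be given by (3.1), and suppose that one of the following conditions holds.*

(1) *There are a compact space $C$, a neighbourhood $U$ of $A^\star$ and a continuous map*
$$U\times C\ni(x,M)\mapsto P_M(x,\cdot)\in\mathcal M^1(A)$$
*such that $P_M(a,A^\star)=0$ for all $a\in A^\star$ and $M\in C$, and each $K_t$ agrees on $U$ with some $P_M$.*

(2) *The closure $C$ of $\{(Q_t,\nu_t):t\in\mathbb N\}$ in $\mathcal U$ is compact, and every $(Q,\nu)\in C$ satisfies*

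- (a) *$\nu\{y: Q\text{ is not continuous at }(x,y)\}=0$ for all $x\in A$,*
- (b) *$\nu\{y: Q(a,y)\in A^\star\}=0$ for all $a\in A^\star$.*

*Then*

$$s(\delta):=\sup_{t\in\mathbb N}\ \sup_{x\in A_\delta}r_t(x)\to0\quad\text{as }\delta\searrow0. \tag{$\diamond$}$$

*If, in addition, $X_t$ is globally convergent, then it converges lazily towards $A^\star$.*

*Proof* Suppose that $(\diamond)$ fails. Then there are $\eta>0$, times $t_n$ and points $x_n$ with $f(x_n)\to0$ and $r_{t_n}(x_n)\ge\eta$. By (2.1) we may assume that $x_n\to a\in A^\star$.

Under (2), pass to a subsequence along which $(Q_{t_n},\nu_{t_n})\to(Q,\nu)\in C$. By (a) and (b), Proposition 1 applies with $S=B$, $H_n=Q_{t_n}$ and $\mu_n=\nu_{t_n}$.

Under (1), for large $n$ we have $\mu_n:=K_{t_n}(x_n,\cdot)=P_{M_n}(x_n,\cdot)$ with $M_n\in C$. Let $M$ be a cluster point of $M_n$. By continuity, $\mu:=P_M(a,\cdot)$ is a cluster point of $\mu_n$ in the metrizable space $\mathcal M^1(A)$, so we may assume that $\mu_n\to\mu$. Since $\mu(A^\star)=0$, Proposition 1 applies with $S=A$ and $H_n(x,y)=H(x,y)=y$.

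In both cases (3.2) gives $r_{t_n}(x_n)=\mu_n(E_n)\to0$. This contradiction proves $(\diamond)$.

Finally, a step of (3.1) can decrease $f$ only if the candidate is better than $X_t$. As $X_t$ and $Y_t^1$ are independent, Fubini's theorem gives, for every $\delta>0$,

$$P\big(f(X_{t+1})<f(X_t)\big)\le E\,r_t(X_t)\le s(\delta)+P\big(f(X_t)\ge\delta\big).$$

If $X_t$ is globally convergent, let $t\to\infty$ and then $\delta\searrow0$. □

The proof uses (a) only for $x\in A^\star$, and the continuity in (1) only at points of $A^\star\times C$.

### 3.3 Example: a noncompact set of minimizers

Compactness of $A^\star$ is a standing assumption in [5] and is not repeated in the statement of Theorem 5 there. It cannot be omitted.

Take $A=[0,\infty)\times[0,1]$ with the Euclidean metric and $f(u,v)=v$. Then $f=d(\cdot,A^\star)$, so (A1) and (A2) hold. Let $B$ be a single point, let $p_t\equiv1$, and put

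$$Q_t((u,v),y)=(u+1,\,2^{-u-1}),\qquad X_0=(0,1).$$

The candidate map is continuous, does not depend on $t$ and never takes a value in $A^\star$. Hence (1) and (2) hold with a one-point set $C$. However, $X_t=(t,2^{-t})$ is globally convergent and improves at every step.

## References

1. Chen, Y., He, J.: Average convergence rate of evolutionary algorithms II: continuous optimization. arXiv:1810.11672 (2018)
2. Dudley, R.M.: Real Analysis and Probability. Cambridge University Press, Cambridge (2004)
3. Ombach, J., Tarłowski, D.: Nonautonomous stochastic search in global optimization. J. Nonlinear Sci. **22**, 169–185 (2012)
4. Parthasarathy, K.R.: Probability Measures on Metric Spaces. Academic Press, New York (1967)
5. Tarłowski, D.: On the convergence rate issues of general Markov search for global minimum. J. Glob. Optim. **69**, 869–888 (2017)
6. Tarłowski, D.: On asymptotic convergence rate of random search. J. Glob. Optim. **89**(1), 1–31 (2024)
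7. Tikhomirov, A.S.: Lower bounds on the convergence rate of the Markov symmetric random search. Comput. Math. Math. Phys. **51**(9), 1524–1538 (2011)
8. van der Vaart, A.W.: Asymptotic Statistics. Cambridge University Press, Cambridge (1998)
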